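\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\title{Strong confidence intervals for autoregression\\ by a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives an elementary proof
  that Vovk's confidence intervals for the coefficient of a Gaussian first-order autoregression
  cover the true value at all times with the stated probability.
  The proof consists of a plane rotation and a linear substitution.
  It needs no martingale theory and no mixing over the parameter,
  and the only integral it uses is the total mass of the standard normal density.
\end{abstract}

\section{Introduction}

Vovk \cite{vovk:2007} constructed confidence intervals
that are valid simultaneously for all sample sizes in the model
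\begin{equation}\label{eq:model}
  y_t=\alpha y_{t-1}+\epsilon_t,
  \quad
  t=1,2,\ldots.
\end{equation}
Here $\alpha$ and $y_0$ are arbitrary real constants,
and the $\epsilon_t$ are independent
with the standard normal density $\phi(u)=(2\pi)^{-1/2}e^{-u^2/2}$.
For a sample of size $T$ write
\begin{equation*}
  \Gamma_0=\sum_{t=1}^T y_{t-1}^2,
  \qquad
  \Gamma_1=\sum_{t=1}^T y_{t-1}y_t.
\end{equation*}
His result is as follows.
\begin{quote}\itshape
  Let $a>0$ and $\delta\in(0,1)$.
  With probability at least $1-\delta$,
  \begin{equation}\label{eq:interval}
    \left|\alpha-\frac{\Gamma_1}{\Gamma_0}\right|
    <
    \sqrt{\frac{a^2\Gamma_0+1}{a^2\Gamma_0^2}\ln\frac{a^2\Gamma_0+1}{\delta^2}}
  \end{equation}
  holds for all $T=1,2,\ldots$ at once.
\end{quote}
In his terminology these are \emph{strong $(1-\delta)$-confidence intervals}.
When $\Gamma_0=0$, the interval is understood to be the whole line.
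(The final formula in \cite{vovk:2007} has ``$\le$'';
the strict version proved here implies it.)

The proof in \cite{vovk:2007} uses the method of mixtures,
which goes back to Ville \cite{ville:1939} and Robbins \cite{robbins:1970}
and is still the standard route to bounds of this kind
(see \cite{abbasi:2011} and, for a recent account, \cite{wu:2026}, Section~4).
In the simplest form I know, it has four steps:
\begin{enumerate}
\item
  show that a family of exponential processes, indexed by an auxiliary parameter,
  consists of martingales;
\item
  show, by the conditional Tonelli theorem,
  that their average over a normal distribution is a martingale;
\item
  evaluate the average by completing a square;
\item
  apply Ville's maximal inequality, a consequence of optional stopping.
\end{enumerate}

We will instead write the probability of error as an integral over $\R^n$
and change variables.
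The new variables are closer to the origin,
which increases the normal density,
and they occupy less volume.
Inequality (\ref{eq:interval}) fails exactly when the first effect
outweighs the second by a factor of at least $1/\delta$.
A set whose probability can be enlarged by that factor
has probability at most $\delta$.

\section{Derivation of the coverage bound}\label{sec:derivation}

Say that an \emph{error} occurs at time $T$ if (\ref{eq:interval}) fails.
After squaring, this means
\begin{equation}\label{eq:error}
  \frac{a^2(\Gamma_1-\alpha\Gamma_0)^2}{a^2\Gamma_0+1}
  \ge
  \ln\frac{a^2\Gamma_0+1}{\delta^2},
\end{equation}
where $\Gamma_1-\alpha\Gamma_0=\sum_{t=1}^T y_{t-1}\epsilon_t$ by (\ref{eq:model}).
Let $B\subseteq\R^n$ be the set of $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$
that produce an error by time $n$.
These events increase with $n$,
so it suffices to prove $\Prob(B)\le\delta$ for each fixed $n$.

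Put $x_t=ay_{t-1}$ if there is no error before time $t$, and $x_t=0$ otherwise.
Thus $x_t$ is a Borel function of $\epsilon_1,\ldots,\epsilon_{t-1}$.
Set
\begin{equation*}
  r_t=\sqrt{1+x_1^2+\cdots+x_t^2},
  \qquad
  z_t=\frac{x_1\epsilon_1+\cdots+x_t\epsilon_t}{r_t},
\end{equation*}
with $r_0=1$ and $z_0=0$.
At the time $T$ of the first error,
(\ref{eq:error}) reads $z_T^2\ge\ln(r_T^2/\delta^2)$,
and neither $r_t$ nor $z_t$ changes afterwards.
Hence
\begin{equation}\label{eq:on-B}
  e^{-z_n^2/2}\le\frac{\delta}{r_n}
  =\delta\prod_{t=1}^n\frac{r_{t-1}}{r_t}
  \quad\text{on }B.
\end{equation}

The definition of $z_t$ gives the first of the following two formulas,
and the second defines $\eta_t$:
\begin{equation}\label{eq:rotation}
  z_t=\frac{r_{t-1}}{r_t}\,z_{t-1}+\frac{x_t}{r_t}\,\epsilon_t,
  \qquad
  \eta_t=-\frac{x_t}{r_t}\,z_{t-1}+\frac{r_{t-1}}{r_t}\,\epsilon_t.
\end{equation}
Since $r_{t-1}^2+x_t^2=r_t^2$,
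this is a rotation of the point $(z_{t-1},\epsilon_t)$,
so $z_{t-1}^2+\epsilon_t^2=z_t^2+\eta_t^2$.
Summing over $t$,
\begin{equation}\label{eq:squares}
  \epsilon_1^2+\cdots+\epsilon_n^2
  =
  z_n^2+\eta_1^2+\cdots+\eta_n^2.
\end{equation}
By (\ref{eq:squares}) and then (\ref{eq:on-B}),
\begin{equation}\label{eq:main}
  \Prob(B)
  =
  \int_B e^{-z_n^2/2}\prod_{t=1}^n\phi(\eta_t)\D\epsilon
  \le
  \delta\int_{\R^n}\prod_{t=1}^n\left(\phi(\eta_t)\,\frac{r_{t-1}}{r_t}\right)\D\epsilon
  =
  \delta.
\end{equation}
For the last equality, integrate over $\epsilon_n,\ldots,\epsilon_1$ in this order.
The $t$th factor is nonnegative and involves only $\epsilon_1,\ldots,\epsilon_t$.
When $\epsilon_1,\ldots,\epsilon_{t-1}$ are fixed,
(\ref{eq:rotation}) makes $\eta_t$ an affine function of $\epsilon_t$
with slope $r_{t-1}/r_t>0$,
so this factor integrates to $\int\phi(\eta_t)\D\eta_t=1$.
The proof is complete.

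\medskip

Let us compare this with the four steps listed in the introduction.
There is no auxiliary parameter,
and so no family to construct, no average to justify, and no mixture to evaluate:
the work of steps 1--3 is done by the fact that a rotation preserves length.
Of step 4 there remains only the usual device of setting $x_t=0$ after the first error.
It calls for no stopping theorem,
because the substitution works however $x_t$ depends on the past.
The proof also explains the term $\ln(a^2\Gamma_0+1)$
by which strong intervals differ from those for a fixed sample size:
$(a^2\Gamma_0+1)^{-1/2}$ is the factor by which the substitution contracts volume.

The algebra used above is well known in least-squares theory.
Formula (\ref{eq:rotation}) is a Givens update (see Gentleman \cite{gentleman:1973}),
and the $\eta_t$ are the ridge-regression form
of the recursive residuals of Brown, Durbin, and Evans \cite{brown:1975}.
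Equality (\ref{eq:squares}) is the scalar case
of an identity for on-line ridge regression
that Zhdanov and Vovk (\cite{zhdanov:2009}, Theorem~1)
obtained from a Bayesian mixture.
Bounding the probability of an event by comparing two densities on it
is the classical argument of Wald \cite{wald:1945} and Robbins \cite{robbins:1970}.

The closest earlier derivations are those through predictive densities,
such as that of Kirschner, Krause, Meziu, and Mutn\'y \cite{kirschner:2025},
who show that sequential mixing is equivalent to ordinary mixing
and to the prior-to-posterior ratio of \cite{waudby:2020}.
Indeed, the factors in the last integral of (\ref{eq:main})
can be recognized as Bayesian predictive densities,
and $e^{z_t^2/2}/r_t$ is, up to the first error, the martingale of \cite{vovk:2007}.
The derivation in \cite{kirschner:2025} uses a prior,
the formula for the normal posterior, and Ville's inequality.
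Chen, Qian, Rakhlin, and Zhivotovskiy (\cite{chen:2026}, Section~5)
obtain related bounds from a regret inequality and an exponential supermartingale.
The contribution of this note is the observation
that the rotation, used as a change of variables, proves the exact bound unaided.
I have not seen this argument elsewhere.

\section{A numerical illustration}

The following example plays no part in the proof,
but lets the reader follow it by hand.
Take $\alpha=a=1$, $y_0=0.75$, $\delta=0.2$, and $n=3$,
with the innovations in Table~\ref{tab:example},
which were chosen to make the square roots exact.

\begin{table}[ht]
\centering
\begin{tabular}{c|r|r|r|r|r|c|c}
\hline
$t$ & $\epsilon_t$ & $x_t$ & $r_t$ & $z_t$ & $\eta_t$ & $z_t^2$ & $\ln(r_t^2/\delta^2)$\\
\hline
1 & $2.25$  & $0.75$ & $1.25$ & $1.35$ & $1.80$  & $1.8225$ & $3.665$\\
2 & $2.20$  & $3.00$ & $3.25$ & $2.55$ & $-0.40$ & $6.5025$ & $5.576$\\
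3 & $-1.00$ & $0.00$ & $3.25$ & $2.55$ & $-1.00$ & $6.5025$ & $5.576$\\
\hline
\end{tabular}
\caption{\label{tab:example}The substitution along one path.
  Only the last column is rounded.}
\end{table}

The first error occurs at time 2, so the third rotation is the identity.
Equality (\ref{eq:squares}) reads $10.9025=6.5025+4.4$.
The substitution multiplies the normal density by $e^{6.5025/2}\approx25.8$
and volume by $\frac45\cdot\frac5{13}\cdot1=\frac4{13}$.
It therefore enlarges the probability of a small neighbourhood of this path
about $7.9$ times, which exceeds $1/\delta=5$, as (\ref{eq:on-B}) requires.

\section{Directions of further research}

The argument covers the result of \cite{vovk:2007} in full,
including the unit-root and explosive cases.
Two questions concern models beyond (\ref{eq:model}).
\begin{description}
\item[Unknown variance.]
  Neither (\ref{eq:squares}) nor the volume factor
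  depends on the distribution of the innovations.
  The same substitution could therefore be tried
  with other spherically symmetric densities,
  with the aim of obtaining strong intervals of Student type.
\item[Sub-Gaussian innovations.]
  The method of mixtures extends to conditionally sub-Gaussian innovations \cite{abbasi:2011},
  whereas (\ref{eq:main}) uses the normal density itself.
  I do not know an equally direct argument for that extension.
\end{description}

\end{document}
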